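\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\be}{{\bm{e}}}
\newcommand{\Fq}{\mathbf{F}_q}

\allowdisplaybreaks

\begin{document}

\title{Private Federated Submodel Learning with Sparsification:
A Short Proof Without Permutation Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We revisit the reading and writing costs that Vithana and Ulukus obtained for private read update write (PRUW) in federated submodel learning (FSL) with sparsification. In their scheme, a secret permutation hides the positions of the sparse updates, and the databases undo it with large noisy matrices. We show that the permutation never needs to be undone. If the model is stored in permuted order, ordinary Shamir sharing on four non-colluding databases meets both costs, over any field with at least five elements. The proof uses only the interpolation of a cubic and the one-time pad. Correctness and security of the model hold for any distribution of the updates. User privacy holds if the sets of updated positions are independent and uniform, and also for every other distribution under which the original scheme is private.
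\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{FL}, users train a common model while their data stays on their own devices. Two ways to lower the resulting traffic are federated submodel learning (FSL) \cite{billion}, where a user works on just one of several submodels, and sparsification, where a user uploads just a few of its updates. The chosen submodel, the update values and the update positions all carry information about the user's data. Private read update write (PRUW) aims to hide them from each database that stores the model.

Without sparsification, efficient PRUW schemes were given by Jia and Jafar \cite{dropout} and by Vithana and Ulukus \cite{ICC}. Vithana and Ulukus added sparsification in \cite{VU}. There, a coordinator hands a secret permutation of the $P$ subpackets to the users, who report only permuted positions. The model is stored in its natural order, so every read and write passes through a noisy $P\times P$ permutation-reversing matrix. The proof follows this noise through the queries, the answers and the combined updates, and aligns it with the noise in the storage.

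The later work that we know of keeps these matrices. The extended version \cite{VUlong} roughly halves the costs by enlarging them. For FL, \cite{leak} shrinks them in exchange for some leakage. Secret-shared permutation matrices also appear in sparse secure aggregation \cite{topK}, where each user has its own permutation and our argument does not apply.

In this paper, we prove the main theorem of \cite{VU} from two observations. First, all users hold the same permutation, so the model can be stored in permuted order from the start. Second, the costs in \cite{VU} allow $4\ell+2$ transmitted symbols for a subpacket of $\ell$ symbols. This is more than four per symbol, and four databases suffice to read and write each symbol separately. Hence no coding across a subpacket is needed.

The ingredients are known. Hiding the positions with a common permutation is the idea of \cite{VU}, and storing data in secretly permuted order is standard in oblivious RAM \cite{ORAM}. We use Shamir's secret sharing \cite{shamir}, and multiply shares as in \cite{BGW}. Our operations on a single symbol are essentially the four-database case of \cite{dropout,ICC}. We prove everything that we use.

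The contributions of this paper are: 1) a short self-contained proof of \cite[Theorem~1]{VU}, with no permutation-reversing matrices, combined updates or noise alignment, 2) an explicit account of what a database observes, which shows that our scheme and that of \cite{VU} meet the privacy constraints for the same distributions of the updates.

\section{Problem Setting}\label{setting}

We use the model of \cite{VU}. There are $N$ non-colluding databases and $M$ submodels $W_1,\dotsc,W_M$. A submodel has $L=P\ell$ symbols of $\Fq$, split into $P$ subpackets of size $\ell$. We write $W(s)$ for the $M\times\ell$ matrix whose $m$th row is subpacket $s$ of $W_m$. A superscript $[t]$ denotes time. A coordinator, active only at $t=0$, sets up the storage and gives the users a permutation that the databases do not know.

The users follow a fixed public schedule. At time $t$, each active user reads from a submodel $\theta$ and then writes an update $\Delta$ to it. The update consists of rows $\Delta(s)\in\Fq^{1\times\ell}$, $s=1,\dotsc,P$, which are non-zero exactly on a set $B$ of size $Pr$. Let $V$ be the union of the sets $B$ of time $t-1$, and let $|V|=Pr'$. The \emph{inputs} are the initial model and the pairs $(\theta,\Delta)$ of all users. They may depend on one another, but are jointly independent of the randomness drawn by the scheme.

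Let $S_n^{[t]}$ be the storage of database $n$. Let $Q_n^{[t]}$ and $Y_n^{[t]}$ be the queries and the (update, position) pairs that it receives from all users at time $t$. The following constraints apply to every $n$, every $t$, and the pair $(\theta,\Delta)$ of every user at time $t$.

\emph{Privacy of the submodel index:}
\begin{align}\label{index}
I(\theta;Q_n^{[t]},Y_n^{[t]}\mid Q_n^{[1:t-1]},Y_n^{[1:t-1]},S_n^{[1:t-1]})=0.
\end{align}

\emph{Privacy of the values of updates:} For each entry $\Delta_i$ of $\Delta$ and each $a\in\Fq$,
\begin{align}\label{value}
\Pr(\Delta_i=a\mid Q_n^{[1:t]},Y_n^{[1:t]})=\Pr(\Delta_i=a),
\end{align}
where the prior probability on the right is $1-r$ for $a=0$ and $\frac{r}{q-1}$ otherwise.

\emph{Security of submodels:}
\begin{align}\label{secure}
I(W_{1:M}^{[t]};S_n^{[t]})=0.
\end{align}

\emph{Correctness in the reading phase:} The user recovers the subpackets of $W_\theta^{[t-1]}$ indexed by $V$. No other subpacket changed at time $t-1$, so this brings its previous copy up to date. A user's first download covers all subpackets, i.e., $r'=1$.

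\emph{Correctness in the writing phase:} Each write adds $\Delta$ to the stored submodel $W_\theta$ and leaves the other submodels unchanged.

\emph{Reading and writing costs:} $C_R$ and $C_W$ are the numbers of symbols that a user downloads when reading and uploads when writing, divided by $L$. We count as in \cite{VU}: an index costs $\log_qP$ symbols, the permutation adds $P\log_qP$ symbols to the download, and the query, whose size does not grow with $P$, is not charged.

\emph{Distribution of the positions:} The constraints \eqref{index} and \eqref{value} involve the joint distribution of many updates, whereas \cite{VU} specifies only the prior of one entry. We say that the positions are \emph{independent and uniform} if, given the pair $(\theta,\Delta)$ of any one write, the sets $B$ of the other writes are independent uniform $Pr$-subsets of $\{1,\dotsc,P\}$. This holds, for example, if the writes are independent and each $B$ is uniform.

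\section{Main Result}

\begin{theorem}\label{main}
In the setting of Section~\ref{setting}, let $N\geq4$ and $q\geq5$. For all $M$, $P$, $\ell$, $r$ and $r'$, there is a scheme with
\begin{align}
C_R&=4r'+\frac{(1+r')\log_qP}{\ell},\label{ourR}\\
C_W&=4r+\frac{4r\log_qP}{\ell}.\label{ourW}
\end{align}
It is correct and satisfies \eqref{secure} for every distribution of the inputs, and it satisfies \eqref{index} and \eqref{value} if the positions are independent and uniform. For $\ell\geq\frac{N-2}{4}$, its costs obey
\begin{align}
C_R&\leq\frac{4r'+\frac{4}{N}(1+r')\log_qP}{1-\frac{2}{N}},\label{re}\\
C_W&\leq\frac{4r(1+\log_qP)}{1-\frac{2}{N}}.\label{wr}
\end{align}
\end{theorem}

\begin{remark}
The right sides of \eqref{re} and \eqref{wr} are the costs in \cite[Theorem~1]{VU}. They are obtained there for $N=4\ell+2$ with $N+\ell$ distinct field elements, so all parameters of \cite{VU} are covered. The condition on the positions loses nothing either. Remark~\ref{same} shows that our scheme is private for every distribution under which the scheme of \cite{VU} is private, and that both schemes need some such condition.
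\end{remark}

\begin{remark}
Our scheme stores $ML$ symbols at each of four databases, compared with $ML+P^2$ at each of $N$ databases in \cite{VU}. The uncharged queries total $4M$ symbols instead of $NM\ell$.
\end{remark}

\section{Proposed Scheme}

We use databases $1,\dotsc,4$. The others store and receive nothing. Fix distinct non-zero $\alpha_1,\dotsc,\alpha_4\in\Fq$. To \emph{share} a matrix $G$, a party draws a fresh uniform matrix $Z$ of the same size, and sends the value of the polynomial $G+xZ$ at $x=\alpha_n$ to database $n$.

\subsection{Storage and Initialization}

The coordinator draws a uniform permutation $\pi$ of $\{1,\dotsc,P\}$ and gives it to the users. Each database has $P$ slots, each holding an $M\times\ell$ matrix. For $k=1,\dotsc,P$, the coordinator shares $W^{[0]}(\pi^{-1}(k))$, and each database puts its share in slot $k$.\footnote{If a separate model owner supplies the initial model, it receives $\pi$ as the users do and performs this sharing itself.}

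The scheme maintains one invariant. Slot $k$ of database $n$ holds $F_k(\alpha_n)$, where the matrix polynomials $F_k$ do not depend on $n$ and satisfy
\begin{align}\label{inv}
\deg F_{\pi(s)}\leq2,\qquad F_{\pi(s)}(0)=W(s)
\end{align}
for every $s$ and the current model $W$. This is true at $t=0$.

\subsection{Reading Phase at Time $t$}

\begin{enumerate}
\item Database 1 sends the user $\pi(V)$, the set of slots written at time $t-1$. The user finds $V$ by applying $\pi^{-1}$.
\item The user shares the $\theta$th unit vector $\be_\theta\in\Fq^{M\times1}$, using
\begin{align}
Q(x)=\be_\theta+x\tilde{Z}.
\end{align}
\item For each $k\in\pi(V)$, database $n$ returns the $\ell$ symbols $Q(\alpha_n)^TF_k(\alpha_n)$.
\end{enumerate}
By \eqref{inv}, $Q(x)^TF_k(x)$ has degree at most $3$, so the four answers determine it. For $k=\pi(s)$, its value at $0$ is $\be_\theta^TW(s)$, which is subpacket $s$ of $W_\theta$. The same steps read any other set of slots, such as all of them in a first download.

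The user downloads $P\log_qP+Pr'(\log_qP+4\ell)$ symbols. Dividing by $L=P\ell$ gives \eqref{ourR}.

\subsection{Writing Phase at Time $t$}

\begin{enumerate}
\item For each $k\in\pi(B)$, in increasing order of $k$, the user sends $k$ to the four databases and shares the corresponding row of its update, using
\begin{align}
U_k(x)=\Delta(\pi^{-1}(k))+x\hat{Z}_k.
\end{align}
\item Database $n$ adds the $M\times\ell$ matrix $Q(\alpha_n)U_k(\alpha_n)$ to slot $k$, where $Q(\alpha_n)$ is this user's query from the reading phase.
\end{enumerate}
For $k=\pi(s)$, this adds to $F_k$ the polynomial $Q(x)U_k(x)$, which has degree at most $2$ and constant term $\be_\theta\Delta(s)$. That term is exactly the required change of $W(s)$. Hence each write preserves \eqref{inv}. By induction, both phases are correct for any number of users and time instances.

The user uploads $4Pr(\ell+\log_qP)$ symbols, which gives \eqref{ourW}. To compare the costs, put $c=4/(1-\frac{2}{N})$. If $N\geq4$ and $\ell\geq\frac{N-2}{4}$, then $4\leq c$, $\frac{1}{\ell}\leq\frac{c}{N}$ and $\frac{4}{\ell}\leq c$. Substituting these in \eqref{ourR} and \eqref{ourW} gives \eqref{re} and \eqref{wr}.

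\subsection{Privacy and Security}\label{privacy}

Fix $n\leq4$ and $t$. Up to time $t$, database $n$ receives the list $K^{[1:t]}$ of all sets $\pi(B)$, and a list $X_n$ of shares, whose length is fixed. Everything it stores or sends is computed from these. Let $\Omega$ consist of $\pi$ and all inputs up to time $t$. Each share has the form $G+\alpha_nZ$, where $G$ is determined by $\Omega$, $\alpha_n\neq0$ and $Z$ is fresh. Therefore,
\begin{align}\label{pad}
X_n\text{ is uniform and independent of }\Omega.
\end{align}

\emph{Security:} The storage $S_n^{[t]}$ is $S_n^{[0]}$ plus a function of $K^{[1:t]}$ and the later shares. By \eqref{pad}, $S_n^{[0]}$ is uniform given those shares and $\Omega$. So $S_n^{[t]}$ is uniform given $\Omega$, which proves \eqref{secure}.

\emph{Privacy:} Let the positions be independent and uniform, and condition on the pair $(\theta,\Delta)$ of one write. Its set $\pi(B)$ is uniform, since $\pi$ is uniform. Given $\pi$ as well, the permuted sets of the other writes are independent and uniform, since $\pi$ is a bijection. Thus $K^{[1:t]}$ has the same distribution for every value of $(\theta,\Delta)$. Together with \eqref{pad}, this gives
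\begin{align}
I(\theta,\Delta;X_n,K^{[1:t]})=0.
\end{align}
So $(\theta,\Delta)$ is independent of everything the database has seen, which implies \eqref{index} and \eqref{value}. This completes the proof of Theorem~\ref{main}.\hfill$\blacksquare$

\begin{remark}\label{same}
Let the inputs have any distribution. By \eqref{pad}, for $\tau\leq t$, every function of $(X_n,K^{[1:\tau]})$ is independent of $\Omega$ given $K^{[1:\tau]}$. Taking $\tau=t-1$ and $\tau=t$ shows that the left sides of \eqref{index} and \eqref{value} equal
\begin{align*}
I(\theta;K^{[t]}\mid K^{[1:t-1]})\quad\text{and}\quad
\Pr(\Delta_i=a\mid K^{[1:t]}).
\end{align*}
A database in \cite{VU} receives the same sets $\pi(B)$. Each symbol of its initial storage, permutation-reversing matrix, queries and updates has a noise term of its own with a non-zero coefficient, so \eqref{pad} holds there too. The two schemes therefore satisfy \eqref{index} and \eqref{value} for exactly the same distributions.

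The prior of one entry is not enough for either scheme. Take $P=3$ and two successive writes to $\{s\}$ and $\{\sigma(s)\}$, where $s$ is uniform, $\sigma$ swaps $2$ and $3$, and the non-zero values are uniform. Every entry has the prescribed prior with $r=\frac13$. Yet the two permuted positions coincide exactly when $s=1$, which violates \eqref{value}.
\end{remark}

\begin{remark}
Although the proof does not need it, permuted storage also works with the packing of \cite{dropout,ICC}, which uses all $N$ databases. Let $N\geq2\ell+2$, and let $f_1,\dotsc,f_\ell,\alpha_1,\dotsc,\alpha_N\in\Fq$ be distinct. Let $\lambda_j$ be the polynomial of degree $\ell-1$ that is $1$ at $f_j$ and $0$ at the other $f_i$. Initialize column $j$ of slot $k=\pi(s)$, and form the queries and updates, by
\begin{align*}
F_{k,j}(x)&=W(s)_j+(x-f_j)Z_{k,j},\\
Q_j(x)&=\be_\theta+(x-f_j)\tilde{Z}_j,\\
U_k(x)&=\textstyle\sum_j\Delta(s)_j\lambda_j(x)+\hat{Z}_k\prod_j(x-f_j).
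\end{align*}
A write adds $Q_jU_k$ to $F_{k,j}$, which preserves $\deg F_{k,j}\leq\ell+1$ and $F_{k,j}(f_j)=W(s)_j$. A read returns the values of $\sum_j\lambda_jQ_j^TF_{k,j}$ at the $\alpha_n$. This polynomial has degree at most $2\ell+1<N$ and equals $\be_\theta^TW(s)_j$ at $f_j$. All noise coefficients are non-zero at each $\alpha_n$, so Section~\ref{privacy} still applies. Each subpacket read or written now takes one symbol per database, besides the indices. For $N=4\ell+2$, this gives \eqref{re} and \eqref{wr} with equality. For $N=2\ell+2$, it gives the same expressions with each $4$ replaced by $2$.
\end{remark}

\subsection{Example}

Take $q=5$, $\alpha_n=n$, $M=2$, $\ell=1$ and $P=5$. Over $\mathbf{F}_5$, a polynomial $g$ of degree at most $3$ satisfies $g(0)=-\sum_{n=1}^4g(n)$, so a user decodes by adding the answers and changing the sign. Let slots $1,\dotsc,5$ hold subpackets $2,5,1,3,4$, the permutation used in the example of \cite{VU}. A user with $B=\{1,4\}$ writes to slots $3$ and $5$.

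We follow slot $3$. Let $W(1)=[2,3]^T$ be stored through $F_3(x)=[2+x,\,3+4x]^T$. Suppose that $\theta=1$ and $\Delta(1)=1$, and that the user's noise gives $Q(x)=[1+2x,\,x]^T$ and $U_3(x)=1+3x$. After the write,
\begin{align}
F_3(x)=[3+x+x^2,\;3+3x^2]^T.
\end{align}
At the next time instance, a user reads submodel $1$ with the query polynomial $[1+x,\,2x]^T$. The answers for slot $3$ are the values $2,2,0,3$ of $3+2x^2+2x^3$. The user obtains $-(2+2+0+3)=3$, which is the updated parameter $2+1$.

\end{document}
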